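# Small networks can be trained to memorize: nearly optimal size for worst-case data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie showed that 3-layer networks with $O(\sqrt N)$ hidden nodes can represent any labeling of any $N$ distinct points. We ask whether networks of this size can be *trained* to do so. Existing guarantees at this size need random or randomly perturbed inputs, and we remove that requirement. For every $\gamma>0$, Muon (spectral descent with momentum), run on all layers from He initialization, trains a softplus network with $O(N^{1/2+\gamma})$ hidden nodes to interpolate every labeling of any separated set of $N$ unit inputs. Convergence is linear, and the exponent $1/2$ is optimal. Three layers suffice in dimension at most $\sqrt N$, and four suffice in any dimension. The softplus is taken close to ReLU for general separated inputs, and the loss is either the cosh loss or the squared loss with a warm-up of the targets. The main step is a landscape theorem: throughout a spectral-norm ball around the initialization, the gradient has large nuclear norm unless the data are already memorized.

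## 1 Introduction

Neural networks trained by first-order methods can fit arbitrary labels [26]. Yun, Sra and Jadbabaie [25] showed how few nodes such a fit requires. Two hidden ReLU layers with $d_1d_2=\Omega(N)$ can memorize any $N$ distinct points, so $O(\sqrt N)$ nodes are enough. Their weights are constructed by hand, however, and their analysis of training starts next to a global minimum. They also observe that guarantees for training from a random start need unrealistic widths.

Can training reach the size that the construction reaches, on worst-case data? We use the following definition.

**Definition 1.1.** An algorithm **trains a network to memorize** inputs $x_1,\dots,x_N$ if the following holds with high probability over the initialization:

> **For all** $y\in[-1,1]^N$, the iterates converge to a parameter $\theta$ with $f_\theta(x_i)=y_i$ for every $i$.

The inputs are fixed, and the labels may even depend on the initialization. The initial weights are the only source of randomness.

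### 1.1 Summary of contributions

**1. Training at nearly optimal size.**

- Theorem 3.1 shows that Muon trains a 3-layer fully-connected network (FNN) to memorize when $d_1d_2\ge N^{1+\gamma}$, under side conditions on the widths. Up to the factor $N^\gamma$, this is the expressivity condition of [25]. All layers are trained at the same relative rate from independent Gaussian weights, and no noise is added.
- Proposition 3.2 shows that the theorem covers every separated dataset when the softplus is close to ReLU. With the standard softplus it covers every incoherent dataset.
- Proposition 3.4 treats deeper networks and arbitrary input dimension. Corollary 4.1 treats 2-layer networks.

**2. Landscape of small networks.**

- Theorem 3.3 bounds the nuclear norm of the gradient from below, simultaneously for all residuals and all points of a spectral-norm ball. For any differentiable convex loss, every stationary point in this ball is a memorizing global minimum in the sense of [25].

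### 1.2 Related work

**Finite sample expressivity.** After [25], Vershynin [24] treated deep threshold and ReLU networks on separated data. For discrete labels, very deep networks need only $\tilde O(\sqrt N)$ parameters [19, 23]. These works construct the weights directly.

**Convergence to global minima.** Guarantees for fixed datasets require a layer of width at least $N$, and usually a higher power [1, 7, 17, 18]. The deep-network kernel bounds of [2, 11] also use linear width. Nearly minimal sizes are known for random inputs [4, 6, 16].

Two results are closest to ours. Bombari, Amani and Mondelli [4] use $\tilde O(\sqrt N)$ nodes. They assume independent, concentrated inputs of dimension at least about $\sqrt N$, and their training theorem duplicates the last hidden layer and inflates the output weights by a polynomial factor. Ge, Wang and Zhao [8] train one layer of a small network with polynomial activations on randomly perturbed inputs.

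**Spectral optimizers.** Spectral descent appears in [5], and Muon is due to Jordan et al. [10]. Its interpretation as steepest descent in a layerwise spectral norm is developed in [3]. Kim et al. [12] study its capacity in a linear associative memory with Gaussian embeddings. Roy and Chakraborty [20] prove training-loss guarantees for wide 2-layer ReLU networks.

## 2 Problem setting and notation

The depth $L$, an exponent $\gamma\in(0,1/2)$ and a momentum $\mu\in[0,1)$ are fixed. We let $N\to\infty$ along an arbitrary sequence of instances, and all statements are for large $N$. We write $C,c$ for positive constants, and $A\lesssim B$ for $A\le N^{o(1)}B$. "With high probability" means with probability $1-O(N^{-2})$. The nuclear norm is $\|\cdot\|_*$.

**Network.** The activation is the softplus

$$\sigma(t)=\beta^{-1}\log(1+e^{\beta t}),\qquad 1\le\beta\le N^{o(1)}.$$

It is within $1/\beta$ of ReLU, and $\sigma'(t)=s(\beta t)$ for the logistic function $s$. With $d_0=d_x$, the network is

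$$h^0(x)=x,\qquad h^l(x)=\sqrt{2/d_l}\;\sigma\big(W^lh^{l-1}(x)\big)\quad(l\in[L-1]),\qquad f_\theta(x)=W^Lh^{L-1}(x).$$

The initial parameter $\theta^\circ$ has independent $\mathcal N(0,1)$ entries. This is He initialization with the scale factors written outside the weights. A superscript $\circ$ marks initial values.

Let $\varrho_l=\sqrt{d_l}$ for $l<L$, and $\varrho_L=\sqrt{d_{L-1}}$. We use the dual pair of norms

$$\|\theta\|_{\rm sp}=\max_l\|W^l\|_{\rm op}/\varrho_l,\qquad \|G\|_{\rm sp*}=\sum_l\varrho_l\|G^l\|_*.$$

**Algorithm.** Fix $0<\alpha\le N^{-5}$. The empirical risk at step $t$ is either of the following.

- *Cosh loss:* $\mathfrak R_t(\theta)=\sum_i\big(\cosh(f_\theta(x_i)-y_i)-1\big)$, the same for all $t$.
- *Squared loss with warm-up:* $\mathfrak R_t(\theta)=\frac12\sum_i(f_\theta(x_i)-y_i^{(t)})^2$, where $y_i^{(t)}=y_i+(1-\alpha)^t(f_{\theta^\circ}(x_i)-y_i)$.

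For a matrix with compact singular value decomposition $U\Sigma V^T$, its polar factor is $UV^T$. Starting from $\theta_0=\theta^\circ$ and $M_{-1}=0$, Muon updates every layer by

$$M_t=\mu M_{t-1}+\nabla\mathfrak R_t(\theta_t),\qquad W^l_{t+1}=W^l_t-\eta_t\varrho_l\operatorname{polar}(M^l_t),\qquad \eta_t=\alpha(1-\alpha)^tN^{-\gamma/7}.$$

## 3 Training small FNNs on worst-case data

Let $X$ be the matrix with rows $x_i^T$. The condition on the data is deterministic.

**Assumption 3.1.** The inputs are unit vectors, and

$$\lambda:=\lambda_{\min}\Big(\mathbb E_{w\sim\mathcal N(0,I)}\big[\sigma(Xw)\sigma(Xw)^T\big]\Big)\ge(\beta\log N)^{-o(1)}.$$

### 3.1 Main results

**Theorem 3.1.** *Let the inputs satisfy Assumption 3.1, and let a 3-layer FNN satisfy*

$$N^\gamma\le d_1\le d_2\le N,\qquad d_1d_2\ge N^{1+\gamma},\qquad d_2\ge N^\gamma d_x.$$

*With high probability, for all $y\in[-1,1]^N$ and either risk, the Muon iterates satisfy*

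$$\max_i|f_{\theta_t}(x_i)-y_i|\le3(1-\alpha)^t\log N\qquad\text{for all }t\ge0,$$

*and they converge to a parameter that memorizes the dataset exactly.*

For $d_x\le\sqrt N$, one may take $d_1=d_2=\lceil N^{1/2+\gamma}\rceil$. To describe the datasets covered, call unit inputs *$\delta$-separated* if $|\langle x_i,x_j\rangle|\le1-\delta$ for all $i\ne j$.

**Proposition 3.2.** *Unit inputs satisfy Assumption 3.1 if either*

- *(a) they are $\delta$-separated and $\log(\delta^{-1}\log N)=o(\log\beta)$; or*
- *(b) $|\langle x_i,x_j\rangle|\le N^{-c}$ for all $i\ne j$ and a fixed $c>0$. Here any $\beta$ is allowed, including $\beta=1$.*

Every $\delta=N^{-o(1)}$ is covered by (a) with a suitable $\beta=N^{o(1)}$. Theorem 3.1 follows from the next result.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, the following holds with high probability. For all $\theta$ with $\|\theta-\theta^\circ\|_{\rm sp}\le N^{-\gamma/10}$ and all $r\in\mathbb R^N$,*

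$$\sqrt{d_{L-1}}\;\Big\|\sum_{i=1}^Nr_i\nabla_{W^{L-1}}f_\theta(x_i)\Big\|_*\ge N^{\gamma/5}\|r\|_1.$$

**Proof ideas.** A matrix of small nuclear norm has most of its rows near one low-dimensional subspace. Each row of the gradient belongs to one hidden node. We show that a random node is exponentially unlikely to admit *any* small perturbation that keeps it in its nonlinear range and moves its row near a given subspace.

The perturbations are too numerous for a union bound. We use Bézout's theorem to replace a harmful perturbation by a sparse one, and sparse perturbations are few enough.

For a fixed perturbation, the row is a sum of $N$ dependent terms whose low-frequency part can be very large. Finite differences over a random cube remove that part. The high-frequency terms that remain obey the moment bounds of independent variables, so they cannot cancel. The details are in Appendices C–E.

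### 3.2 Discussion

**Optimality of the size.** A smooth map from fewer than $N$ parameters to $\mathbb R^N$ has an image of measure zero. Fitting all real labels therefore needs $N$ parameters. If the inputs span at most $\sqrt N$ dimensions, this forces $\Omega(\sqrt N)$ hidden nodes, whatever the algorithm.

**Polynomially small separation.** For each $\gamma$ there is $c>0$ such that, for large $N$, the conclusions hold with probability at least $1-1/N$ whenever $\beta\le N^c$ and $\delta^{-1}\log N\le\beta^c$. Otherwise, counterexamples with $c\to0$ and $N\to\infty$ would form a sequence contradicting the results above. In particular, the results reach datasets in a large constant dimension.

**The role of the spectral norm.** A change of Frobenius norm $\tilde O(\sqrt{d_2})$ can switch off the last hidden layer on one input. The usual analysis of gradient descent only confines the iterates to a Frobenius ball of radius about $\sqrt N$, which contains such points. Muon controls the spectral norm, and this protects every input at once.

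**Limitations.** We do not cover exact ReLU, plain gradient descent, or the squared loss without warm-up. The algorithm uses full batches and exact polar factors. The rate $\alpha=N^{-5}$ gives polynomial time, but we have not optimized it.

### 3.3 Extension to deeper networks and arbitrary input dimension

Let $P=\min\{d_x,N\}\,d_1+\sum_{l=2}^{L-2}d_{l-1}d_l$. This counts the parameters below $W^{L-1}$ that affect the data.

**Proposition 3.4.** *Let $L\ge3$, and let the inputs be as in Proposition 3.2(a). Suppose that*

$$N^\gamma\le d_1\le\dots\le d_{L-1}\le N,\qquad d_{L-2}d_{L-1}\ge N^\gamma\max\{N,P\}.$$

*Then the conclusions of Theorems 3.1 and 3.3 hold.*

For example, up to rounding, hidden widths $N^\gamma$, $2N^{1/2+\gamma}$, $2N^{1/2+\gamma}$ work for every $d_x$.

## 4 Two layers under a quantitative general position assumption

Call vectors $h_1,\dots,h_N$ **$(k,\kappa)$-independent** if $\|\sum_ic_ih_i\|\ge\kappa\|c\|$ for every $c$ with at most $k$ nonzero entries. For classification data in general position, [25] constructs a single hidden layer with $O(N/d_x+d_y)$ nodes, where $d_y$ is the number of classes. Our proof gives a trainable counterpart for real labels.

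**Corollary 4.1.** *Let $L=2$, $N^\gamma\le d_x\le d_1\le N$ and $d_xd_1\ge N^{1+\gamma}$. Suppose the inputs are $(k,\kappa)$-independent unit vectors, with $k\gtrsim d_x$ and $\kappa\ge(\beta\log N)^{-o(1)}$. Then the conclusions of Theorems 3.1 and 3.3 hold.*

## 5 Conclusion and future work

Up to an arbitrarily small power of $N$, the size needed to represent all labelings of separated data also suffices to find them by training. It remains open to prove the same for exact ReLU, to replace $N^\gamma$ by a constant, and to determine the width that plain gradient descent needs on worst-case data.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Neural tangent kernel at initialization: linear width suffices. UAI, 2023.

[3] J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325.

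[4] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.

[5] D. Carlson, V. Cevher, L. Carin. Stochastic spectral descent for restricted Boltzmann machines. AISTATS, 2015.

[6] A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. NeurIPS, 2020.

[7] S. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[8] R. Ge, R. Wang, H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837.

[9] W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. Ann. of Math., 2007.

[10] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. kellerjordan.github.io/posts/muon, 2024.

[11] K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.

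[12] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

[15] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. Proc. AMS, 2015.

[16] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

[17] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

[18] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization. arXiv:1902.04674.

[19] S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.

[20] A. Roy, S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.

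[21] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.

[22] M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. IEEE Trans. Inform. Theory, 2013.

[23] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[24] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. SIAM J. Math. Data Sci., 2020.

[25] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.

[26] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## A Common setting of the proofs

Put $\zeta=\gamma/20$, $\varepsilon=N^{-2\zeta}$ and $\mathcal B=\{\theta:\|\theta-\theta^\circ\|_{\rm sp}\le\varepsilon\}$. Write $p=d_{L-2}$, $m=d_{L-1}$, $h_i=h^{L-2}(x_i)$ and $a=(W^L)^T$. Let $W=W^{L-1}$, with rows $w_j$. The *lower layers* are those below $W$.

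We prove the conclusions of Theorems 3.1 and 3.3 under two hypotheses, which Appendix F verifies in each setting.

- **(H1)** $N^\gamma\le d_1\le\dots\le d_{L-1}\le N$, $\;N^\gamma\le p\le m$, and $pm\ge N^\gamma\max\{N,P\}$, with $P=0$ if $L=2$.
- **(H2)** With high probability the $h_i^\circ$ are $(k,\kappa)$-independent, where $p\ge k\gtrsim p$ and $1\ge\kappa\ge(\beta\log N)^{-o(1)}$.

### A.1 Bounds in the ball

Standard Gaussian estimates give the following with high probability: $\|W^{l\circ}\|_{\rm op}\le3\varrho_l$ for $l\ge2$; $\|W^{1\circ}x_i\|\le2\varrho_1$ for all $i$; and $\|a^\circ\|_\infty$ and all $|f_{\theta^\circ}(x_i)|$ are at most $C\sqrt{\log N}$.

Since $|\sigma'|\le1$ and $|\sigma''|\le\beta$, induction on $l$ gives the following bounds on $\mathcal B$. The vector $h^l(x_i)$ has norm at most $C$. Its first and second derivatives, in directions of unit $\|\cdot\|_{\rm sp}$ norm, have norms at most $C$ and $C\beta\varrho_l$. Hence, on $\mathcal B$ and for such directions $V,V'$,

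$$\|h_i-h_i^\circ\|\le C\varepsilon,\qquad\|Wh_i-W^\circ h_i^\circ\|\le C\varepsilon\sqrt m,\tag{1}$$

$$|\partial_Vf_\theta(x_i)|\le C\sqrt m,\qquad|\partial_V\partial_{V'}f_\theta(x_i)|\le C\beta m.\tag{2}$$

We have $\nabla_Wf_\theta(x_i)=b_ih_i^T$, where $b_i=\sqrt{2/m}\;a\odot s(\beta Wh_i)$. Here $\|b_i\|\le C$, and (1) gives $\|b_i-b_i^\circ\|\lesssim\varepsilon$.

### A.2 Three properties of the initialization

The next lemma is a one-sided version of the restricted isometry bounds in [22]. It is proved in Appendix G.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_n\in\mathbb R^N$, with $n\le N$, be i.i.d. vectors whose coordinates have sub-Gaussian norm at most $C$. Suppose $\mathbb E\langle\phi_1,c\rangle^2\ge\lambda_0\|c\|^2$ for all $k$-sparse $c$, where $\lambda_0\le 1$ and $1\le k\le\lambda_0n/\log^6N$. Then, with high probability, $\frac1n\sum_j\langle\phi_j,c\rangle^2\ge\lambda_0\|c\|^2/C$ for all $k$-sparse $c$.*

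After decreasing $k$ by a factor $N^{o(1)}$, the following hold with high probability for a constant $c_1\in(0,1)$.

- **(I1)** The $b_i^\circ$ are $(k,\kappa')$-independent with $\kappa'\gtrsim1$.
- **(I2)** For each $i$, at least $3c_1m/\beta$ nodes have $\beta|\langle w_j^\circ,h_i^\circ\rangle|\le1$.
- **(I3)** At most $4mN^{-\zeta}$ nodes have $|a_j^\circ|\le2N^{-\zeta}$.

Properties (I2) and (I3) are Chernoff bounds. For (I1), let $w$ be standard Gaussian. By (H2), any $k$ of the variables $\langle w,h_i^\circ\rangle$ have the joint law of $z_i+\kappa g_i$, where $z$ is centered Gaussian and the $g_i$ are independent standard Gaussians, independent of $z$. For $k$-sparse $c$, therefore,

$$\mathbb E\Big(\sum_ic_is(\beta\langle w,h_i^\circ\rangle)\Big)^2\ge\sum_ic_i^2\,\mathbb E\operatorname{Var}\big(s(\beta z_i+\beta\kappa g_i)\mid z\big)\ge\frac{\kappa^2\|c\|^2}{C\beta^3}.$$

For the last step, restrict to $|z_i|\le1/\beta$ and compare the events $\beta g_i\in[1,2]$ and $\beta g_i\in[-1,0]$. Lemma A.1 now gives (I1).

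## B Proof of Theorem 3.1

We assume Theorem 3.3. Since $\sum_t\eta_t=N^{-\gamma/7}\le\varepsilon$, the iterates stay in $\mathcal B$ and converge. Interpolate them linearly to real times $\tau$, and define $y^{(\tau)}$ by the formula in Section 2.

Let $e$ be the vector of outputs minus current targets. Define $r,\Psi,\Gamma$ as follows.

- For the cosh loss, $r=\sinh e$, $\Psi=\operatorname{arcosh}(1+\mathfrak R)$ and $\Gamma=\sinh\Psi$.
- For the squared loss, $r=e$ and $\Psi=\Gamma=\|e\|$.

In both cases the gradient is $G=\sum_ir_i\nabla f_\theta(x_i)$, and

$$\|e\|_\infty\le\Psi\le\Gamma\le\|r\|_1,\qquad\dot\Psi=\langle r,\dot e\rangle/\Gamma\quad\text{when }\Psi>0.$$

For the cosh loss, $\Gamma\le\|r\|_1$ is the subadditivity of $u\mapsto\sqrt{u^2+2u}$.

We claim that $\Psi(\tau)<R(\tau):=2(1-\alpha)^\tau\log N$ for all $\tau$. This holds at time $0$. Suppose equality first occurs at $\tau\in(t,t+1]$.

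At all times $\tau'\le\tau$ we have $\cosh e_i\le N^2$, so (2) gives $\|\dot G(\tau')\|_{\rm sp*}\lesssim N^4\alpha(1-\alpha)^{\tau'}$. Thus the normalized momentum $\bar M=M_t/\sum_{j=0}^t\mu^j$ satisfies

$$\|\bar M-G(\tau)\|_{\rm sp*}\lesssim N^{-1}\sum_{j=0}^t\mu^j(j+1)(1-\alpha)^{t-j}\lesssim R(\tau)/N.$$

This is at most $\|r(\tau)\|_1$.

The update direction $O=(\varrho_l\operatorname{polar}(M_t^l))_l$ has $\|O\|_{\rm sp}\le1$ and $\langle O,\bar M\rangle=\|\bar M\|_{\rm sp*}$. Theorem 3.3 therefore gives $\langle O,G(\tau)\rangle\ge(N^{\gamma/5}-2)\|r\|_1$. Including the motion of the targets, the left derivative at $\tau$ is

$$\dot\Psi\le\frac{\|r\|_1}{\Gamma}\Big(-(N^{\gamma/5}-2)\eta_t+C\alpha(1-\alpha)^t\sqrt{\log N}\Big)\le-N^{\gamma/20}\alpha(1-\alpha)^t<\dot R(\tau).$$

This is impossible at a first crossing, which proves the claim. The targets are within $C(1-\alpha)^t\sqrt{\log N}$ of $y$, so the theorem follows. ∎

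## C Proof of Theorem 3.3

Normalize $\|r\|_1=1$, and now write $G=\sum_ir_ib_ih_i^T$. We must show that $\|G\|_*\ge N^{4\zeta}/\sqrt m$. Let $S$ index $k$ largest entries of $r$ in absolute value, and put $\rho=\|r_{S^c}\|$.

### C.1 Nearly sparse residuals: use a dual basis

Suppose $\|r_{S^c}\|_1\le N^{-\zeta/2}$. Let $\tilde b_i$ and $\tilde h_i$ be the dual bases of $(b_i^\circ)_{i\in S}$ and $(h_i^\circ)_{i\in S}$ in their spans. Set $U=\sum_{i\in S}\operatorname{sign}(r_i)\tilde b_i\tilde h_i^T$.

By (H2) and (I1), $\|U\|_{\rm op}\lesssim1$. Throughout $\mathcal B$, we have $b_i^TUh_i=\operatorname{sign}(r_i)+o(1)$ for $i\in S$, and $|b_i^TUh_i|\lesssim1$ for all $i$. Hence $\langle U,G\rangle\ge1/2$ and $\|G\|_*\gtrsim1$. This suffices because $m\ge N^{20\zeta}$.

### C.2 Spread residuals: reduce to one node

Now suppose $\|r_{S^c}\|_1>N^{-\zeta/2}$, so that $\rho\ge N^{-(1+\zeta)/2}$. The $j$-th row of $G$ is $\sqrt{2/m}\,a_jg(w_j)$, where

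$$g(w)=\sum_ir_i\,s(\beta\langle h_i,w\rangle)\,h_i.$$

**Lemma C.1.** *Fix $(k,\kappa)$-independent vectors $h_i^\circ$ of norm at most $C$, and vectors $h_i$ with $\|h_i-h_i^\circ\|\le C\varepsilon$. Fix $r$ with $\|r\|_1=1$ and $\rho\ge1/N$, and a subspace $V$ of dimension at most $k/4$. There is a probability distribution $\pi$ on $[N]$ with the following property. Call $w$ bad if some $w'$ satisfies*

$$\|w'-w\|\le N^{-\zeta}\sqrt p,\qquad\pi\{i:\beta|\langle h_i,w'\rangle|\le2\}\ge\frac{c_1}\beta,\qquad\operatorname{dist}(g(w'),V)\le N^{-\zeta}\rho.\tag{3}$$

*Then $w\sim\mathcal N(0,I_p)$ is bad with probability at most $\exp(-pN^{-3\zeta})$.*

Condition on the initial lower layers. Take $N^{-10}$-nets of three sets: the lower-layer parameters in $\mathcal B$, with $W^1$ restricted to the span of the data; the unit $\ell_1$ sphere; and the subspaces of $\mathbb R^p$ of dimension $n_V=\lceil pN^{-4\zeta}\rceil$. By (H1), the logarithm of the number of triples is at most

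$$C(P+N+pn_V)\log N\lesssim pmN^{-4\zeta}.$$

The rows $w_j^\circ$ are independent. For one triple with a spread residual, the probability that at least $mN^{-\zeta/2}$ of them are bad is at most $2^m\exp(-pmN^{-7\zeta/2})$. With high probability, this happens for no such triple.

Take $\theta\in\mathcal B$ with lower layers in the net, and a spread $r$ in the net. Suppose that $\|G\|_*\le N^{-5\zeta}\sqrt p\,\rho$. The squares of the singular values of $G$ after the first $n_V$ sum to at most $\|G\|_*^2/n_V\le N^{-6\zeta}\rho^2$. So some $V$ in the net satisfies

$$\frac2m\sum_ja_j^2\operatorname{dist}(g(w_j),V)^2\le4N^{-6\zeta}\rho^2.\tag{4}$$

We check the three conditions in (3) with $w=w_j^\circ$ and $w'=w_j$.

1. Since $\|W-W^\circ\|_F^2\le\varepsilon^2mp$, the first fails for at most $mN^{-2\zeta}$ nodes.
2. By (I2) and (1), each $i$ has $\beta|\langle h_i,w_j\rangle|\le2$ for at least $2c_1m/\beta$ nodes. Averaging over $i\sim\pi$ shows that the second holds for at least $c_1m/\beta$ nodes.
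3. By (I3) and $\|a-a^\circ\|\le\varepsilon\sqrt m$, all but $5mN^{-\zeta}$ nodes have $|a_j|\ge N^{-\zeta}$. By (4), the third fails for at most $2mN^{-2\zeta}$ of these.

Thus at least $c_1m/(2\beta)$ nodes are bad, a contradiction. Using $pm\ge N^{1+20\zeta}$, we conclude that

$$\|G\|_*\ge N^{-11\zeta/2}\sqrt{p/N}\ge N^{9\zeta/2}/\sqrt m.$$

By Section C.1, this bound also holds at nearly sparse net points. By (2), rounding $r$ and the lower layers to the nets changes $\|G\|_*$ by at most $N^{-8}$. The theorem follows. ∎

## D Proof of Lemma C.1

### D.1 Choose the weights

We first show that

$$\#\{i:\operatorname{dist}(h_i,F)\le\kappa/4\}\le2\dim F\qquad\text{for every subspace with }\dim F\le k/2.\tag{5}$$

For $F=\{0\}$, this follows from $\|h_i^\circ\|\ge\kappa$. Suppose $\dim F=j\ge1$ and there are $2j$ such indices. The corresponding $h_i^\circ$ lie within $\kappa/2$ of $F$, so their matrix is within squared Frobenius distance $j\kappa^2/2$ of rank $j$. All its $2j$ singular values are at least $\kappa$, a contradiction.

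Consider the matrix whose rows are the projections of $r_ih_i$ onto $V^\perp$. Let $F_j$ be the span of $V$ and the top $j$ right singular vectors. Put $E_j=\sum_ir_i^2\operatorname{dist}(h_i,F_j)^2$. Then $E_0\le C$, and (5) gives $E_j\ge(\kappa\rho/4)^2\ge N^{-3}$ for $j\le k/4$. Hence some $j\le k/4$ has

$$E_j-E_{j+1}\le CE_j(\log N)/k.$$

The left side is the square of the next singular value.

Let $\Pi$ project onto $F_j^\perp$. Define $v_i=r_i\Pi h_i/\sqrt{E_j}$ and $\pi_i=\|v_i\|^2$, and let $A$ be the Gram matrix of the $v_i$. Then

$$\operatorname{tr}A=1,\qquad\max_i\pi_i\le\|A\|_{\rm op}\lesssim1/p.\tag{6}$$

Put $\Phi(w)=\sum_is(\beta\langle h_i,w\rangle)v_i$. The last condition in (3) implies $\|\Phi(w')\|\le4N^{-\zeta}/\kappa\le N^{-\zeta/2}$.

### D.2 Two lemmas

Let $n=2\lceil pN^{-\zeta/5}\rceil$. Partition the $p$ coordinates into $K\lesssim N^{\zeta/5}$ blocks of size at most $n/\log^2N$. Let $e_{i\ell}$ be the restriction of $(h_i-h_i^\circ)/\varepsilon$ to block $\ell$.

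Let $\mathcal A$ consist of the coordinate vectors, the $h_i$ and the $e_{i\ell}$. It has at most $3N^2$ elements, each of norm at most $C$. Write $\mathcal G$ for standard Gaussian measure. Choose $B=C\sqrt{\log N}$ so that the symmetric convex set

$$T=\{u:|\langle e,u\rangle|\le B\text{ for all }e\in\mathcal A\}$$

has $\mathcal G(T)\ge1/2$.

The first lemma treats a fixed perturbation. It is proved in Appendix E.

**Lemma D.1.** *For every $\bar w\in\mathbb R^p$, the set*

$$Z=\Big\{u\in5T:\ \|\Phi(\bar w+u)\|\le N^{-\zeta/3},\ \ \pi\{i:\beta|\langle h_i,\bar w+u\rangle|\le4\}\ge\frac{c_1}{2\beta}\Big\}$$

*satisfies $\mathcal G(Z)\le\exp(-pN^{-\zeta/4})$.*

The second makes perturbations sparse. Its use of Bézout's theorem is in the spirit of volume bounds for tubes around varieties [15]. It is proved in Appendix G.

**Lemma D.2.** *Let $Q\ge0$ be a polynomial on $\mathbb R^p$ of degree at most $d$. Let $R_1>0$, and let $j\ge11\sqrt{pdR_1}$ be an integer. With probability at least $1-2^{-j}$ over $w\sim\mathcal N(0,I_p)$, the following holds. If some $u$ has $\|u-w\|_1\le R_1$ and $Q(u)\le1$, then some $u'$ with $Q(u')\le2$ differs from $w$ in at most $j$ coordinates.*

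### D.3 Cover coarsely, then sparsify

Put $R=N^{-\zeta}\sqrt p$. By Gaussian isoperimetry, $w$ is within distance $R$ of $T$ except with probability $e^{-R^2/2}$.

We use the packing argument behind the dual Sudakov inequality [13]. Take a maximal set $\mathcal W$ in the ball of radius $2R$ such that the translates $\bar w+T$ are disjoint. By symmetry of $T$, each translate has measure at least $e^{-2R^2}/2$, so $|\mathcal W|\le2e^{2R^2}$. By maximality, $\mathcal W+2T$ covers the ball. Outside the exceptional event, any $w'$ in (3) can therefore be written as

$$w'=\bar w+u,\qquad\bar w\in\mathcal W,\qquad u\in3T,\qquad\|u-w\|_1\le3pN^{-\zeta}.\tag{7}$$

Fix $\bar w$, and put $\vartheta=c_1/(10\beta)$. Let $\chi$ be the 1-Lipschitz function equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For $|t|\le4B$, we make two polynomial approximations, each of degree $N^{o(1)}$.

- Approximate $s(\beta\langle h_i,\bar w\rangle+\beta t)$ within $N^{-3}$. Bernstein's theorem gives degree $C\beta B\log N$, since the function is analytic and bounded for $|\operatorname{Im}t|\le1/\beta$.
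- Approximate $\chi(\beta\langle h_i,\bar w\rangle+\beta t)$ within $\vartheta$. Jackson's theorem gives degree $C\beta B/\vartheta$.

Substitute $t=\langle h_i,u\rangle$. This gives polynomial approximations on $4T$, namely $\tilde\Phi(u)$ to $\Phi(\bar w+u)$ and $\tilde U(u)$ to $\sum_i\pi_i\chi(\beta\langle h_i,\bar w+u\rangle)$. At the point $u$ in (7), each of the polynomials

$$\frac{\langle e,u\rangle}{3B}\quad(e\in\mathcal A),\qquad\frac{N^\zeta\|\tilde\Phi(u)\|^2}4,\qquad\frac{1-\tilde U(u)}{1-9\vartheta}$$

has absolute value at most $1$. Let $Q$ be the average of their powers with exponent $2\lceil C\vartheta^{-1}\log N\rceil$. Then $\deg Q\le N^{o(1)}$ and $Q(u)\le1$.

Conversely, if $Q(u')\le2$, each polynomial has absolute value at most $1+\vartheta$ at $u'$. This gives

$$u'\in4T,\qquad\|\Phi(\bar w+u')\|\le3N^{-\zeta/2},\qquad\pi\{i:\beta|\langle h_i,\bar w+u'\rangle|\le3\}\ge7\vartheta.$$

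In particular, all points within $\ell_\infty$ distance $N^{-5}$ of $u'$ belong to $Z$.

Apply Lemma D.2 with $j=\lceil pN^{-\zeta/3}\rceil$. For a set $J$ of $j$ coordinates, let $\mathcal E_J$ be the event that some $u'$ with $Q(u')\le2$ agrees with $w$ outside $J$. It depends only on $w_{J^c}$. The coordinates of $u'$ are bounded by $4B$, so $w_J$ falls within $N^{-5}$ of $u'_J$ with conditional probability at least $N^{-Cj}$. Hence $\Pr(\mathcal E_J)\le N^{Cj}\mathcal G(Z)$.

Summing over $J$ and $\bar w$, the probability that $w$ is bad is at most

$$e^{-R^2/2}+2e^{2R^2}\Big(2^{-j}+p^jN^{Cj}e^{-pN^{-\zeta/4}}\Big)\le e^{-pN^{-3\zeta}}.\qquad∎$$

## E Proof of Lemma D.1

Put $A_1=\log(2/\kappa)$ and $A_2=\log(\beta\log N)$. Then $A_1=o(A_2)$ and $A_2=o(\log N)$. Define

$$D=\Big\lceil\frac{\log N}{\sqrt{A_1A_2}}\Big\rceil,\qquad\Omega=\frac{(\log N)^{2/3}}{\beta\kappa}.$$

We have $D\to\infty$, $DA_1=o(\log N)$ and $\log(D/(2\Omega))\ge A_2/4$. Consequently,

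$$D=o(\log N),\qquad(2/\kappa)^D\lesssim1,\qquad(2\Omega/D)^{D-1}\le N^{-10}.\tag{8}$$

For $\nu\in\mathbb R^D$, define the $D$-fold difference

$$\varphi_\nu(z)=\sum_{\varsigma\in\{\pm1\}^D}\varsigma_1\cdots\varsigma_D\;s(z+\langle\varsigma,\nu\rangle).$$

We use two more lemmas, both proved in Appendix G.

**Lemma E.1.** *There is a constant $C_0$ such that the following holds for large $D$. If $\nu$ has nonzero entries, $\|\nu\|_1\le1$ and $0<\vartheta\le1/2$, then the set*

$$\Big\{z\in[-5,5]:|\varphi_\nu(z)|\le\vartheta^{C_0D}D!\prod_t|\nu_t|\Big\}$$

*has Lebesgue measure at most $\vartheta$.*

**Lemma E.2.** *Let $n$ be even and $\xi\in[-1,1]^N$ random. Suppose that every monomial in $\xi$ of degree at most $2n$, with exactly $b$ exponents equal to one, has mean at most $\exp(-b(\log N)^{4/3}/4)$ in absolute value. Then, for every vector $c$ and every symmetric matrix $M$ with zero diagonal,*

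$$\|\langle c,\xi\rangle\|_{L^n}\lesssim\sqrt n\,\|c\|,\qquad\|\xi^TM\xi\|_{L^n}\lesssim\sqrt n\,\|M\|_F+n\|M\|_{\rm op}.$$

### E.1 Pass to a random cube

Let $B_1=C_1\sqrt{\log N}$ and $\tau=1/(\beta B_1\sqrt D)$. Write a standard Gaussian as

$$u=\sqrt{1-D\tau^2}\,g_0+\tau\sum_{t=1}^Dg_t,$$

with independent standard Gaussians $g_0,\dots,g_D$. Let $\mathcal E$ be the event that $u\in Z$ and $\sum_{t\ge1}\langle h_i,g_t\rangle^2\le B_1^2$ for all $i$.

Given $u\in5T$, the vector $(\langle h_i,g_t\rangle)_{t\ge1}$ is Gaussian, with covariance at most $CI$ and mean of norm at most $5B/B_1$. Since $D\le\log N$, a large constant $C_1$ gives $\Pr(\mathcal E)\ge\mathcal G(Z)/2$.

Take two independent copies $g_t^+,g_t^-$ for each $t\ge1$. The *cube event* is that $\mathcal E$ holds for all $2^D$ choices of copies. Applying Cauchy–Schwarz $D$ times, as for the box norm in [9], gives

$$\Pr(\text{cube event})\ge(\mathcal G(Z)/2)^{2^D}.\tag{9}$$

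The vertices of the cube are $\bar u+\sum_t\varsigma_t\Delta_t$, where $\Delta_t=\tau(g_t^+-g_t^-)/2$. The vectors $\bar u,\Delta_1,\dots,\Delta_D$ are independent centered Gaussians. Their covariances are $(1-D\tau^2/2)I\succeq I/2$ for $\bar u$, and $\tau^2I/2$ for each $\Delta_t$.

Put $z_i=\beta\langle h_i,\bar w+\bar u\rangle$ and $\nu_i=(\beta\langle h_i,\Delta_t\rangle)_t$. On the cube event,

$$\bar u\in5T,\qquad\max_i\|\nu_i\|_1\le1,\qquad\pi\{i:|z_i|\le5\}\ge\frac{c_1}{2\beta}.\tag{10}$$

The alternating sum of $\Phi$ over the vertices also gives

$$\Big\|\sum_i\varphi_{\nu_i}(z_i)v_i\Big\|\le2^DN^{-\zeta/3}.\tag{11}$$

We show that (10) and (11) are very unlikely to hold together.

### E.2 The individual terms are large

Let $\vartheta=c_2\kappa$ for a small constant $c_2$, and put $\varphi_{\min}=\vartheta^{(C_0+3)D}D!(\beta\tau)^D$. Since $D!(\beta\tau)^D\ge(cD/\log N)^{D/2}$, (8) gives $\varphi_{\min}\gtrsim1$. Call $i$ *degenerate* if $|z_i|\le5$, $\|\nu_i\|_1\le1$ and $|\varphi_{\nu_i}(z_i)|\le\varphi_{\min}$.

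Condition on the projections of $\bar u$ and all $\Delta_t$ onto a subspace $F$ with $\operatorname{dist}(h_i,F)>\kappa/4$. Then $z_i$ and the $\nu_{it}$ are independent Gaussians, with standard deviations at least $\beta\kappa/6$ and $\beta\tau\kappa/6$, respectively. Markov's inequality for $\prod_t|\nu_{it}|^{-1/2}$ gives

$$\Pr\Big(\prod_t|\nu_{it}|\le(\vartheta^3\beta\tau)^D\Big)\le(C\vartheta^3/\kappa)^{D/2}\le\vartheta.$$

The density of $z_i$ is at most $C/(\beta\kappa)$. By Lemma E.1, $i$ is therefore degenerate with conditional probability at most $C\vartheta/(\beta\kappa)\le c_1/(16\beta)$.

Draw $n$ indices independently from $\pi$. At each draw, let $F$ be the span of the $h_i$ already drawn. By (5) and (6), the new vector is within $\kappa/4$ of $F$ with probability at most $2n\|A\|_{\rm op}\lesssim N^{-\zeta/5}$. Hence

$$\mathbb E\big[\pi\{i\text{ degenerate}\}^n\big]\le\big(c_1/(8\beta)\big)^n.$$

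Except with probability $2^{-n}$, the degenerate indices have mass at most $c_1/(4\beta)$. In that case (10) implies

$$\sum_i\pi_i\varphi_{\nu_i}(z_i)^2\gtrsim1.\tag{12}$$

### E.3 Only high frequencies remain

Condition on the $\Delta_t$, and assume $\|\nu_i\|_1\le1$ for all $i$. The Fourier transform of $s'$ is $\pi\omega/\sinh(\pi\omega)$, where $\pi$ in these Fourier formulas is the usual constant. Thus

$$\varphi_\nu(z)=\int e^{\mathrm i\omega z}\,\frac{\prod_t2\mathrm i\sin(\omega\nu_t)}{2\mathrm i\sinh(\pi\omega)}\,d\omega.\tag{13}$$

Let $\psi_i$ be this integral for $\nu=\nu_i$, restricted to $|\omega|\ge\Omega$. It is real. Since $\prod_t|\nu_{it}|\le D^{-D}$, (8) gives

$$\|\varphi_{\nu_i}-\psi_i\|_\infty\le C(2\Omega/D)^{D-1}\le CN^{-10}.$$

Put $q_0=\lceil3/\zeta\rceil$. For $q\le q_0$, the Fourier integrand of $\psi_i^{(q)}$ has $L^1$ norm at most $C2^D$.

Let $z_i^\circ=\beta\langle h_i,\bar w\rangle+\beta\langle h_i^\circ,\bar u\rangle$. For each $q\le q_0$, the variables $\xi_i=\psi_i^{(q)}(z_i^\circ)/(C2^D)$ satisfy the hypothesis of Lemma E.2. To see this, expand each factor of a monomial as a Fourier integral. The total frequency vector $\omega\in\mathbb R^N$ has at most $2n\le k$ nonzero entries, and at least $b$ of them have size at least $\Omega$. By $(k,\kappa)$-independence,

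$$\Big|\mathbb E\exp\Big(\mathrm i\beta\Big\langle\sum_i\omega_ih_i^\circ,\bar u\Big\rangle\Big)\Big|\le e^{-\beta^2\kappa^2\Omega^2b/4}=e^{-b(\log N)^{4/3}/4}.$$

Apply Lemma E.2 with $q=0$ and $M=A-\operatorname{diag}A$. By (6), $\|M\|_F^2$ and $\|M\|_{\rm op}$ are both $\lesssim1/p$. Markov's inequality shows that, except with probability $e^{-n}$,

$$\bigg|\Big\|\sum_i\psi_i(z_i^\circ)v_i\Big\|^2-\sum_i\pi_i\psi_i(z_i^\circ)^2\bigg|\lesssim\sqrt{n/p}\lesssim N^{-\zeta/10}.\tag{14}$$

### E.4 Account for the trained features

The trained features $h_i$ need not be $(k,\kappa)$-independent, so we must compare $z_i$ with $z_i^\circ$. For $\bar u\in5T$,

$$z_i-z_i^\circ=\beta\varepsilon\sum_\ell\langle e_{i\ell},\bar u\rangle,\qquad|z_i-z_i^\circ|\le N^{-\zeta}.$$

By Taylor's theorem, up to an error of norm $O(1/N)$, the vector $\sum_i(\varphi_{\nu_i}(z_i)-\psi_i(z_i^\circ))v_i$ equals

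$$\sum_{q=1}^{q_0-1}\frac{(\beta\varepsilon)^q}{q!}\sum_{\ell_1,\dots,\ell_q}\ \sum_i\psi_i^{(q)}(z_i^\circ)\prod_{j=1}^q\langle e_{i\ell_j},\bar u\rangle\;v_i.\tag{15}$$

Fix $q$, the blocks $\ell_1,\dots,\ell_q$, a unit vector $e$ supported on one block, and a *deterministic* $u\in5T$. By (6), the coefficients $c_i=\langle e,v_i\rangle\prod_j\langle e_{i\ell_j},u\rangle$ satisfy $\|c\|\lesssim p^{-1/2}$. Lemma E.2 then gives $|\sum_ic_i\psi_i^{(q)}(z_i^\circ)|\le1$, except with probability $e^{-n}$.

For fixed blocks, $c$ depends on at most $q_0n/\log^2N$ coordinates of $(e,u)$, each bounded by $5B$. The set of all these vectors $c$ therefore has an $N^{-2}$-net of size $\exp(Cn/\log N)$. Except with probability $e^{-n/2}$, the bound holds with constant $2$ for all choices at once, including $u=\bar u$.

Each inner sum over $i$ in (15) then has norm at most $2K$. Hence (15) has norm $\lesssim\sum_{q=1}^{q_0-1}\varepsilon^qK^{q+1}\le N^{-\zeta}$.

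We now combine the estimates, assuming (10) and excluding the three exceptional events. Since $|\varphi_{\nu_i}(z_i)-\psi_i(z_i^\circ)|\lesssim N^{-\zeta}$, (12) and (14) give $\|\sum_i\psi_i(z_i^\circ)v_i\|\gtrsim1$. The bound on (15) then gives $\|\sum_i\varphi_{\nu_i}(z_i)v_i\|\gtrsim1$, which contradicts (11).

The cube event thus has probability at most $3e^{-n/2}$. By (8) and (9),

$$\mathcal G(Z)\le6\exp(-n/2^{D+1})\le\exp(-pN^{-\zeta/4}).\qquad∎$$

## F Proofs of Propositions 3.2 and 3.4 and Corollary 4.1

### F.1 Proof of Proposition 3.2

We use the standard Hermite argument, as in [18]. For later use, we allow input norms in $[1/2,2]$ in case (a).

Let $\Sigma$ be the correlation matrix of the inputs. Let $\sigma_{i,q}$ be the normalized Hermite coefficients of $t\mapsto\sigma(\|x_i\|t)$, and put $D_q=\operatorname{diag}(\sigma_{i,q})_i$. The kernel matrix is $\sum_qD_q\Sigma^{\odot q}D_q$, and every term is positive semidefinite.

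Take $q_1=\lceil\log(2N)/\delta\rceil$ in case (a), and $q_1=\lceil2/c\rceil$ in case (b). Gershgorin's theorem gives $\Sigma^{\odot q}\succeq I/2$ for $q\ge q_1$. Hence

$$\lambda\ge\tfrac12\min_i\sum_{q\ge q_1}\sigma_{i,q}^2.$$

In case (a), the squared coefficients of ReLU have order $q^{-5/2}$ for even $q$. Replacing ReLU by $\sigma$ changes the $\ell_2$ norm of the tail by at most $1/\beta=o(q_1^{-3/4})$. Thus $\lambda\ge c(\delta/\log N)^{3/2}\ge\beta^{-o(1)}$.

In case (b), the tail is a continuous function of $1/\beta\in[0,1]$, where $0$ corresponds to ReLU. It is positive because none of these activations is a polynomial. Thus $\lambda$ is bounded below by a constant. ∎

### F.2 Verification of (H1) and (H2)

In each setting, (H1) restates the assumptions on the widths. In Corollary 4.1, (H2) is assumed. In Theorems 3.1 and 3.3, apply Lemma A.1 to the vectors $\sigma(Xw)$, where $w$ runs over the rows of $W^{1\circ}$. With $\lambda_0=\min\{\lambda,1\}$, this gives (H2) with $k=\lfloor\lambda_0p/\log^6N\rfloor$ and $\kappa=c\sqrt{\lambda_0}$.

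For Proposition 3.4, we follow the separation through the initial network. The ReLU correlation map

$$\mathsf k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}\pi$$

is convex and nonnegative, with $\mathsf k(-1)=0$ and $\mathsf k(1)=1$. Hence $0\le\mathsf k(t)\le(1+t)/2$.

By Bernstein's inequality, the inner products at each layer differ from their conditional ReLU expectations by $O(1/\beta+\sqrt{\log N/d_l})=o(\delta)$, with high probability. Norms therefore remain $1+o(\delta)$, and each layer reduces the separation by a factor of at most $3$.

Section F.1 now applies to the initial vectors $h^{L-3}(x_i)$. Lemma A.1, applied to layer $L-2$, gives (H2). ∎

## G Proofs of the auxiliary lemmas

### G.1 Proof of Lemma A.1

Replace $\phi_j$ by zero if $\|\phi_j\|_\infty>M:=C\sqrt{\log N}$. With high probability this changes no sample, and it lowers $\lambda_0$ by at most half.

Fix a unit $k$-sparse $c$, and let $p_t=\Pr(|\langle\phi_1,c\rangle|\ge t)$. There are $O(\log N)$ dyadic levels $t\in[\sqrt{\lambda_0}/8,M\sqrt k]$, and over these levels $\sum_tt^2p_t\ge\lambda_0/10$. Call a level *heavy* if $t^2p_t\ge\lambda_0/\log^2N$. The heavy levels contribute at least $\lambda_0/20$.

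We use Maurey's sampling argument. Since $\|c\|_1\le\sqrt k$, the vector $c$ is the mean of a random vector that is either zero or $\pm\sqrt k$ times a coordinate vector. Average $\lceil CM^2k\log N/t^2\rceil$ independent copies. By Hoeffding's inequality, some such average $c'$ satisfies $|\langle\phi,c-c'\rangle|\le t/4$ at all $n$ samples, and outside a set of population measure $N^{-8}$. For heavy $t$, it follows that

$$\Pr(|\langle\phi_1,c'\rangle|\ge3t/4)\ge p_t/2\ge\lambda_0/(2t^2\log^2N).$$

There are at most $\exp(Ck\log^3N/t^2)$ possible averages. For each one satisfying the last lower bound, the empirical frequency is at least half the probability, except with probability $\exp(-n\lambda_0/(16t^2\log^2N))$. The assumption on $k$ permits a union bound over all averages and levels.

Thus, for every $c$ and every heavy $t$, a fraction at least $p_t/4$ of the samples have $|\langle\phi_j,c\rangle|\ge t/2$. Summing over the dyadic levels proves the lemma. ∎

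### G.2 Proof of Lemma D.2

For weights $\varpi\in[1/2,1]^p$, let $u'$ minimize

$$v\mapsto Q(v)+R_1^{-1}\sum_a\varpi_a|v_a-w_a|.$$

If $u$ exists, the minimum is at most $2$. Then $Q(u')\le2$ and $\|u'-w\|_1\le4R_1$. Let $J$ be the support of $u'-w$, and let $\varsigma$ be its signs. First-order optimality gives

$$\partial_aQ(u'_J,w_{J^c})=-\varsigma_a\varpi_a/R_1\qquad(a\in J).$$

By Sard's and Fubini's theorems, we can fix $\varpi$ so that, for almost every $w$ and all $J,\varsigma$, every real solution of this system is nondegenerate. By Bézout's theorem, there are at most $d^{|J|}$ such solutions. They depend on $w$ only through $w_{J^c}$.

The vector $w_J$ must lie within $\ell_1$ distance $4R_1$ of one solution, in the orthant prescribed by $\varsigma$. That region has volume $(4R_1)^{|J|}/|J|!$, and the Gaussian density is at most $1$. So the probability that $u$ exists and $|J|>j$ is at most

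$$\sum_{i>j}\binom pi\frac{(8dR_1)^i}{i!}\le\sum_{i>j}\Big(\frac{8e^2pdR_1}{i^2}\Big)^i\le2^{-j}.\qquad∎$$

### G.3 Proof of Lemma E.1

Put $F=\varphi_\nu/(D!\prod_t2\nu_t)$. This is an average of translates of $s^{(D)}/D!$ by real numbers in $[-1,1]$. The function $s$ is holomorphic and bounded on $\{|\operatorname{Im}z|\le3\}\cup\{|\operatorname{Re}z|\ge1\}$. Cauchy's estimates give

$$|F(z)|\le C\quad(|\operatorname{Im}z|\le2),\qquad|F(z)|\le C(|z|-2)^{-D}\quad(z\in\mathbb R,\ |z|\ge3).$$

By (13),

$$|\hat F(\omega)|=\frac{\pi|\omega|^D}{D!\sinh(\pi|\omega|)}\prod_t|\operatorname{sinc}(\omega\nu_t)|.$$

The average of $\log|\operatorname{sinc}(\omega\nu_t)|$ over $\omega\in[D,2D]$ is at least $-CD|\nu_t|$. This follows from Taylor's theorem when $D|\nu_t|\le1/2$, and from the integrability of $\log|\sin|$ otherwise. So some $\omega$ has $|\hat F(\omega)|\ge e^{-CD}$, and hence $\int|F|\ge e^{-CD}$. By the decay bound, $\sup_I|F|\ge e^{-CD}$ on a fixed interval $I\supset[-5,5]$, after increasing $C$.

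We use the following standard form of Cartan's minimum modulus estimate [14, Lecture 11]. Suppose $F$ is holomorphic on $|\operatorname{Im}z|<2$ and bounded there by $M\sup_I|F|>0$, with $M\ge2$. Then, for $\vartheta\le1/2$, we have $|F|>\vartheta^{C_I\log M}\sup_I|F|$ on $I$ outside a set of measure $\vartheta$. Taking $M=e^{CD}$ proves the lemma. ∎

### G.4 Proof of Lemma E.2

Normalize $\|c\|=1$ or $\|M\|_F=1$, and let $\Lambda\ge1$ be the right side of the claimed inequality. Let $Y$ be the $n$-th power of the linear or quadratic form. Its coefficients have absolute sum at most $N^n$.

Write $Y=\sum_bY_b$, where $Y_b$ collects the monomials with exactly $b$ exponents equal to one. Put $b_0=n/(\log N)^{1/6}$. The hypothesis gives

$$\sum_{b>b_0}|\mathbb EY_b(\xi)|\le N^ne^{-n(\log N)^{7/6}/4}\le1.$$

We bound the other terms pointwise. Fix $x\in[-1,1]^N$, and let $\mathsf u$ be the uniform distribution on the complex unit circle. Define

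$$\mathsf m_i=\tfrac14(\delta_{x_i}+\delta_{-x_i})+\tfrac12\mathsf u,\qquad\mathsf m_{i,t}(dz)=\delta_{x_i}(dz)+2(t-1)x_i\operatorname{Re}(z)\,\mathsf u(dz).$$

The signed measure $\mathsf m_{i,t}$ has moments $1,tx_i,x_i^2,x_i^3,\dots$. Let $F(y,t)$ be the integral of $Y$ against $\bigotimes_i\big((1-y)\mathsf m_i+y\,\mathsf m_{i,t}\big)$. It is a polynomial of degree at most $2n$ in each of $y$ and $t$, and

$$F(1,t)=\sum_bt^bY_b(x).$$

For $0\le y\le1/10$ and $|t|\le1/N$, each factor is a probability measure on the unit disc whose mean has modulus at most $1/N$. For independent, centered, bounded variables, the two claimed moment bounds hold with a constant factor, by the Hoeffding and Hanson–Wright inequalities [21]. Complex values are handled by taking real and imaginary parts and polarizing, and the means add at most $C\sqrt n$. Hence $|F|\le(C\Lambda)^n$ on this rectangle.

By Chebyshev's and Markov's inequalities for polynomials, a polynomial of degree $2n$ bounded by $1$ on $[0,1/10]$ is at most $C^n$ at $1$. Likewise, one bounded by $1$ on $[-1/N,1/N]$ has $b$-th coefficient at most $C^nN^b$. Therefore $|Y_b(x)|\le(C\Lambda)^nN^b$, and

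$$\mathbb EY(\xi)\le1+(b_0+1)(C\Lambda)^nN^{b_0}.$$

Taking $n$-th roots proves the lemma, since $N^{b_0/n}=N^{o(1)}$. ∎
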